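\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\def\E{{\mathbb E}} \def\p{{\mathbb P}} \def\L{{\cal L}}
\def\LS{{\cal L}_{\cal S}} \def\ve{\varepsilon} \def\vp{\varphi}
\def\la{\langle} \def\ra{\rangle} \def\ls{\lesssim} \def\gs{\gtrsim}
\def\pr{\medskip\noindent{\bf Proof}\ }
\def\qed{\hspace*{\fill}$\Box$\medskip}

\begin{document}
\title{On Kolmogorov's problem for Student's statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Novak's generalised $T$-test allows the normal law to be replaced by another limit law of Student's statistic $t_n$. We determine how accurate such a replacement can be for i.i.d.\ samples. The candidates are the laws of $U/\sqrt V$, where $U$ is infinitely divisible and $V$ is the corresponding quadratic variation.

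In the uniform distance the worst-case error does not tend to zero. For every $n\ge3$ a two-point population keeps $t_n$ at distance at least $0.02$ from all the candidates.

In the distance $\int|F-G|\,dx/(1+x^2)$, which metrises weak convergence, the worst-case error has exact order $n^{-1/2}$. The upper bound holds for every population, with an absolute constant and no moment conditions. The lower bound comes from tossing a fair coin.

We also show that a list of laws serving all populations with small accuracy $\delta$ in the latter distance needs $e^{c/\delta}$ entries, and that $e^{C/\delta}$ entries suffice.
\end{abstract}

\section{Introduction}

Let $X,X_1,\dots,X_n$ be independent and identically distributed (i.i.d.) real random variables (r.v.s). Student's statistic and the self-normalised sum are
$$t_n=S_n/\sqrt{Q_n}\,,\qquad t_n^*=S_n/\sqrt{Q_n+S_n^2/n}\,,$$
where $S_n=\sum X_i$ and $Q_n=\sum(X_i-S_n/n)^2$. We put $0/0=0$ and $u/0=\pm\infty$ according to the sign of $u\ne0$, so the laws below live on $[-\infty;\infty]$.

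Normal approximation to $\L(t_n)$ is not uniform over populations, a phenomenon that goes back to Bahadur and Savage \cite{BS}. Novak \cite{N} demonstrates it with the distribution
\begin{equation}\label{two}
\p\big(X=\sqrt{p/q}\,\big)=q,\quad \p\big(X=-\sqrt{q/p}\,\big)=p\qquad(q=1-p).
\end{equation}
He shows that in this case $t_n$ is within $O(p)$ in total variation of a function of a Poisson r.v. This leads him to a generalised $T$-test, which selects the approximating law from a list. His paper ends by recalling Kolmogorov's problem for sums and asking for error bounds, with explicit constants, for the other limit laws of $t_n$.

Those laws were studied by Mason \cite{M}. Take a L\'evy process with Gaussian variance $a^2$, L\'evy measure $\Lambda$ and any drift. Let $U$ be its value at time 1, and let $V$ be $a^2$ plus the sum of its squared jumps up to time 1. We write $\LS$ for the class of the laws of
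$$W=U/\sqrt V,$$
allowing $\p(V=0)>0$. The question is how far $\L(t_n)$ can be from $\LS$. The answer limits every error bound of the kind that Novak asks for.

For sums the question is classical. Kolmogorov \cite{K} proved that the uniform distance from $\L(S_n)$ to the infinitely divisible laws tends to zero uniformly in $\L(X)$. Le Cam \cite{LC} obtained the rate $n^{-1/3}$ with accompanying compound Poisson laws, and Arak found the exact order $n^{-2/3}$ (see \cite{AZ}). Multivariate versions (see \cite{GZ} and references therein) do not settle our question. An infinitely divisible pair $(U,V)$ need not give a law from $\LS$, since $V$ has to be the quadratic variation that goes with $U$.

The bounds for Student's statistic known to us all restrict the population. Bentkus and G\"otze \cite{BG} bound the error of normal approximation by $C\,\E|X|^3/\sqrt n$ if $\E X=0$, $\E X^2=1$. Hall and Wang \cite{HW} find the leading term of that error for centred laws in the domain of attraction of the normal law. M\"uller \cite{Mu} combines normal and extreme value approximations for populations with Pareto-like tails.

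We measure the error in the uniform distance and in the distance
\begin{equation}\label{d}
d(\xi;\eta)=\int\frac{|\p(\xi\le x)-\p(\eta\le x)|}{1+x^2}\,dx
=\inf\E|\arctan\xi-\arctan\eta|,
\end{equation}
where the infimum is over couplings. This is the Kantorovich distance on the arctangent scale, and it metrises weak convergence on $[-\infty;\infty]$. Our main result is that for all large $n$
\begin{equation}\label{main}
\frac c{\sqrt n}\le\sup_{\L(X)}\ \inf_{\L(W)\in\LS}d(t_n;W)\le\frac C{\sqrt n}\,.
\end{equation}
Here and below $c,C$ denote positive absolute constants.

The statistics $t_n$ and $t_n^*$ have the same sign, and $(t_n^*)^{-2}=t_n^{-2}+1/n$. Hence
\begin{equation}\label{star}
d(t_n;t_n^*)\le n^{-1/2},
\end{equation}
and the upper bound in (\ref{main}) applies to $t_n^*$ too.

Section 2 gives the lower bounds, and section 3 the matching upper bound. Section 4 is about the length of the list in the generalised test. Section 5 contains the proofs.

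\section{Problems with approximation by limit laws}

The generalised test in \cite{N} compares candidates in the uniform distance. In that distance Kolmogorov's theorem has no analogue for $t_n$ and $\LS$.

\begin{theorem}\label{T1}
Let $n\ge3$, and let $X$ have distribution (\ref{two}) with $p=1/n$. Then
$$\sup_x|\p(t_n\le x)-\p(W\le x)|>0.02$$
whenever $\L(W)\in\LS$.
\end{theorem}

The reason is that the atoms of $t_n$ cannot all be placed correctly. This does not conflict with Proposition 3 of \cite{N}, where the function of a Poisson r.v.\ contains a correction depending on $n$. Theorem \ref{T1} shows that no choice of a law from $\LS$ can replace that correction.

The distance $d$ tolerates small displacements of atoms. In view of Arak's theorem one might hope for the rate $n^{-2/3}$. The next result rules this out.

\begin{theorem}\label{T2}
If $\p(X=1)=\p(X=-1)=1/2$, then for all large $n$
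$$\inf_{\L(W)\in\LS}d(t_n;W)\ge c/\sqrt n\,.$$
\end{theorem}

The bound extends by continuity to the weak closure of $\LS$. It also holds for the L\'evy distance, since $d$ is at most $\pi+2$ times that distance.

In this example $t_n$ is a monotone function of $S_n$, and Arak's theorem applies to $S_n$. The obstacle lies in the class $\LS$. Jumps that would keep $U$ on a lattice also make $V$ fluctuate, and this moves $U/\sqrt V$ off the lattice.

\section{An approximation of the optimal order}

Up to a constant, no population is worse than the fair coin.

\begin{theorem}\label{T3}
For every $n\ge2$ and every distribution of $X$ there exist a number $u$ and a measure $\Lambda$ of total mass at most $2n$ with the following property. If $\{x_j\}$ is a Poisson process with intensity $\Lambda$ and
$$W=\Big(u+\sum x_j\Big)\Big/\Big(\sum x_j^2\Big)^{1/2},$$
then $\,d(t_n;W)\le C/\sqrt n$.
\end{theorem}

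Thus, on average over any bounded range of critical values, the rate $n^{-1/2}$ is available with no condition on the mean or the tails. Theorems \ref{T2} and \ref{T3} give (\ref{main}).

We describe the construction briefly. Replacing $n$ by a Poisson r.v.\ inflates the variance of a sum whose terms are not centred, whereas centring the terms may destroy a lattice structure. We therefore delete a fraction of the smaller Poisson jumps and put one frozen realisation of their sum into the shift. This respects approximate lattices in the population without our having to identify them.

For the binomial law the construction reduces to a shifted Poisson approximation (cf.\ Presman \cite{P}). The division of a law into a central part and tails is taken from \cite{K,LC}.

\begin{corollary}\label{C4}
A law on $[-\infty;\infty]$ is the weak limit of $t_n$ for some triangular array with i.i.d.\ entries in each row if and only if it belongs to the weak closure of $\LS$.
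\end{corollary}

No convergence of the row sums is assumed here. In particular, Theorem \ref{T2} covers every possible limit law of Student's statistic for such arrays.

\section{The list in the generalised test}

It is observed in \cite{N} that the generalised test may be inapplicable because its list is too short. We find how long the list has to be.

Let $N_n(\delta)$ be the smallest size of a list of laws such that, for every population, $\L(t_n)$ is within $d$-distance $\delta$ of some entry. The entries may be arbitrary and may depend on $n$.

\begin{proposition}\label{P5}
There is an absolute constant $\delta_0>0$ such that
$$e^{c/\delta}\le N_n(\delta)\le e^{C/\delta}\qquad(n\ge2,\ 0<\delta\le\delta_0).$$
If also $\delta\ge C/\sqrt n$, then the upper bound is achieved by a list taken from $\LS$.
\end{proposition}

The lower bound remains true for bounded populations with zero mean and unit variance. A list that attains the order of accuracy in (\ref{main}) has length exponential in $\sqrt n$.

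\section{Proofs}

Throughout, $\ve=n^{-1/2}$ and $\tau=n^{-1/4}$. The symbols $\ls$, $\gs$, $\asymp$ and $O(\cdot)$ hide absolute constants. Multiplying the sample or the L\'evy process by a positive number changes neither $t_n$ nor $W$. If $h$ is Lipschitz and constant near each of $\pm\infty$, then
\begin{equation}\label{dual}
|\E h(\xi)-\E h(\eta)|\le d(\xi;\eta)\,\sup_x(1+x^2)|h'(x)|.
\end{equation}

\pr of Theorem \ref{T1}. We have $t_n=(1-K)/\sqrt{K(1-K/n)}$, where $K$ is binomial with parameters $n,1/n$. Therefore
$$8/27\le\p(t_n=\infty)\le1/e,\qquad\p(t_n=0)\ge1/e,$$
and $t_n$ takes no values in $(0;\infty)$ or in $[-1/\sqrt2;0)$.

Suppose the uniform distance is at most $\delta=0.02$. Then $\p(W=\infty)>0$. This forces $a=0$, finiteness of the total mass $\lambda$ of $\Lambda$, and a positive drift. After rescaling, $U$ is 1 plus the sum of the jumps. Moreover, $e^{-\lambda}=\p(W=\infty)\in[0.276;0.388]$.

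Put $\lambda_0=\Lambda\{-1\}$ and $\lambda_1=\Lambda(-1;\infty)$. A single jump in $(-1;\infty)$ gives $0<W<\infty$, so $\lambda_1e^{-\lambda}\le2\delta$. Exactly two jumps, both equal to $-1$, give $W=-1/\sqrt2$, so $\lambda_0^2e^{-\lambda}/2\le2\delta$.

The event $W=0$ requires either a single jump equal to $-1$ or at least one jump in $(-1;\infty)$. Hence
$$0.327<1/e-2\delta\le\lambda_0e^{-\lambda}+\lambda_1\le2\sqrt{\delta e^{-\lambda}}+2\delta e^{\lambda}<0.322,$$
a contradiction. \qed

\pr of Theorem \ref{T2} uses Lemma \ref{L6} below. Suppose that $d(t_n;W)=o(\ve)$ along a subsequence, where $\L(W)\in\LS$ depends on $n$. Let $\zeta$ be a standard normal r.v.

Here $t_n^*=\ve S_n$. By (\ref{star}) and the Berry--Esseen inequality, $d(W;\zeta)\ls\ve$. For a fixed $K$ we have $|t_n-t_n^*|\le(K+1)^3/n$ if $|t_n|\le K+1$. Apply (\ref{dual}) to ${\rm dist}(x,\ve{\mathbb Z})$ multiplied by a trapezoidal function equal to 1 on $[-K;K]$ and to 0 outside $[-K-1;K+1]$. Since $K$ is arbitrary and $W$ is tight, we get
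\begin{equation}\label{lat}
\exp(2\pi iW/\ve)\to1\quad\hbox{in probability.}
\end{equation}

Rescale as in Lemma \ref{L6} and put $x_0=\ve^{0.35}$. Then
$$\int_{|y|>x_0}(y^2\wedge1)\,d\Lambda\le x_0^{-2}\int(y^4\wedge1)\,d\Lambda\ls\ve^{0.1}.$$
Together with the normalisation in the lemma, this gives
\begin{equation}\label{var}
a^2+\int_{|y|\le x_0}y^2\,d\Lambda\to1,
\end{equation}
and $V\to1$ in probability. In particular, $U$ is tight.

We claim that there are positive numbers $\alpha=\alpha_n\to0$ such that
\begin{equation}\label{shell}
x^3\Lambda\{x<|y|\le2x\}\le\alpha^2\ve\qquad(0<x\le x_0).
\end{equation}
Suppose not. Changing signs if necessary, we find a subsequence, a fixed $c_0\in(0;1/20]$ and $x=x_n\le x_0$ such that $m=\Lambda(x;2x]\ge c_0\ve/x^3$. Let $k$ be the integer part of $(c_0\ve/x^3)^{1/2}$. Then $k\to\infty$, $k^2\le m$ and $kx\le\sqrt m\,x\ls1$.

Add to the process $j\le2k$ independent jumps drawn from the normalised restriction of $\Lambda$ to $(x;2x]$. The new law has density $N(N-1)\cdots(N-j+1)/m^j$ with respect to the old one, where $N$ is the number of jumps in $(x;2x]$. The second moment of this density is
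$$\sum_{l=0}^j\binom jl^2l!\,m^{-l}\le e^{j^2/m}\le e^4.$$
Thus (\ref{lat}) remains true after the addition.

Take two independent groups of $k$ additional jumps. Let $A=(A_1,A_2)$ and $B=(B_1,B_2)$ consist of their sums and sums of squares. With $z=(U,V)$ and $f(u,v)=u/\sqrt v$, put
$$D=f(z+A+B)-f(z+A)-f(z+B)+f(z).$$
Applying (\ref{lat}) to the four terms gives $\exp(2\pi iD/\ve)\to1$ in probability. On the other hand,
$$D=\int_0^1\!\!\int_0^1\Big(-\frac{A_1B_2+A_2B_1}{2v^{3/2}}+\frac{3uA_2B_2}{4v^{5/2}}\Big)\,ds\,dt,
\qquad(u,v)=z+sA+tB.$$
Here $v\to1$ in probability and $u$ is tight, uniformly in $s,t$, while $A_2\le2xA_1$. So the second term is negligible compared with the first. Since $(A_1B_2+A_2B_1)/2$ lies between $k^2x^3$ and $8k^2x^3$, we have $c_0/2\le|D|/\ve\le9c_0<1/2$ with probability tending to 1. This contradiction proves (\ref{shell}).

Summing (\ref{shell}) over $x=2^j\alpha\ve$, $j\ge0$, gives $\int_{\alpha\ve<|y|\le x_0}y^2d\Lambda\le8\alpha$. Let $U',V'$ be the contributions to $U,V$ of the Gaussian part and of the jumps with $|y|\le\alpha\ve$, with $U'$ centred. By (\ref{var}), $\E V'\to1$ and ${\rm var}\,V'\le\alpha^2\ve^2\,\E V'$. Hence (\ref{lat}) also holds for
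$$\tilde W=U/\sqrt{V-V'+\E V'}\,.$$

Given the larger jumps, the conditional expectation of $\exp(2\pi i\tilde W/\ve)$ has modulus
$$\exp\Big(-a^2\omega^2/2-\int_{|y|\le\alpha\ve}(1-\cos\omega y)\,d\Lambda\Big),$$
where $\omega=2\pi\ve^{-1}(V-V'+\E V')^{-1/2}$. We have $\omega\ve\to2\pi$ in probability and $\omega\alpha\ve\le1$ for large $n$. So this modulus is at most $\exp(-c\,\omega^2\E V')$, which tends to 0 in probability. This contradicts (\ref{lat}). \qed

The next lemma makes quantitative an idea of Gin\'e, G\"otze and Mason \cite{GGM}, who detect large summands through the second and fourth moments of $t_n^*$. The use of the Laplace transform of the sum of squares goes back to \cite{LMRS}. A truncation is needed, since $W$ may have no moments.

\begin{lemma}\label{L6}
Let $\L(W)\in\LS$ and $d(W;\zeta)\le\delta$, where $\zeta$ is standard normal and $\delta>0$ is small enough. Then the L\'evy process can be rescaled so that
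$$a^2+\int(1-e^{-y^2})\,d\Lambda=1,\qquad\int(y^4\wedge1)\,d\Lambda\le\delta^{0.8}.$$
\end{lemma}

\pr of Lemma \ref{L6}. Put $L=\ln(1/\delta)$ and $p_0=\p(V=0)$. By (\ref{dual}),
\begin{equation}\label{tail}
\p(|W|>L)\ls L\delta,\qquad|\E(|W|\wedge L)^{2k}-\E\zeta^{2k}|\ls L^{2k+1}\delta\quad(k=1,2).
\end{equation}
A tent function of width $\sqrt\delta$ gives $\p(W=0)\ls\sqrt\delta$. Hence $p_0\ls\sqrt\delta$.

The function
$$\psi(t)=-\ln\E e^{-tV}=a^2t+\int(1-e^{-ty^2})\,d\Lambda$$
is concave and increases from 0 to $\ln(1/p_0)$. Rescale so that $\psi(1)=1$. Put $\eta=p_0+L^2\delta$ and define $T\ge1$ by $e^{-\psi(T)}=\eta$. Then $t\psi'(t)\le\psi(t)\le L$ for $t\le T$.

For $t>0$ let $\p_t$ have density $e^{\psi(t)-tV}$. Under $\p_t$ the process is a L\'evy process with the same $a$ and with L\'evy measure $e^{-ty^2}d\Lambda$. Write $m=m(t)=\E_tU$. Both $\E_tV$ and the variance of $U$ equal $\psi'=\psi'(t)$, and the higher cumulants of $U$ are $\kappa_j=\int y^je^{-ty^2}d\Lambda$.

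With $\p_t$-probability at least $1/2$ we have both $|U-m|\le2\sqrt{\psi'}$ and $V\le4\psi'$. If $|m|>(2L+2)\sqrt{\psi'}$ for some $t\le T$, it follows that $\p(|W|>L)\ge\eta/2$, contrary to (\ref{tail}). Thus
\begin{equation}\label{m}
m^2\ls L^2\psi'\qquad(0<t\le T).
\end{equation}
By the Burkholder--Davis--Gundy inequality, $\E_t(U-m)^{2k}\ls\E_tV^k$ for $k\le20$. Hence $\E_tU^{2k}\ls L^{2k}\E_tV^k$ for such $k$ and $t\le T$.

Let $\Gamma_k(x)=\int_0^xt^{k-1}e^{-t}dt/(k-1)!$ and
$$J_k=\frac{U^{2k}}{(k-1)!}\int_0^Tt^{k-1}e^{-tV}dt\asymp\Big(\frac{U^2}{V+1/T}\Big)^k.$$
The moment bound gives $\E J_k\ls L^{2k}\,\E\Gamma_k(TV)\le L^{2k}$ for $k\le20$. Therefore $(\E J_k^{10})^{1/10}\ls L^{2k}$ for $k=1,2$.

The event $\{|W|>L\}\cup\{V=0\}$ has probability $O(\eta)$, so by H\"older's inequality it contributes $O(L^{2k}\eta^{0.9})$ to $\E J_k$. Outside this event $J_k=W^{2k}\Gamma_k(TV)$. Also $\E(1-\Gamma_k(TV))\ls\E e^{-0.9TV}\le\eta^{0.9}$. By (\ref{tail}), both $\E J_1-\E\Gamma_1(TV)$ and $\E J_2-3\E\Gamma_2(TV)$ are $O(L^4\eta^{0.9})$. In other words,
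\begin{equation}\label{mom}
\int_0^Tm^2e^{-\psi}dt+\Big|\int_0^Tt\,(\E_tU^4-3\E_tV^2)e^{-\psi}dt\Big|\ls L^4\eta^{0.9}.
\end{equation}

Since $\E_tV^2=\psi'^2+\kappa_4$ and $\kappa_3^2\le\psi'\kappa_4$,
$$\E_tU^4-3\E_tV^2=m^4+6m^2\psi'+4m\kappa_3-2\kappa_4\le m^4+10m^2\psi'-\kappa_4.$$
By (\ref{m}), $t(m^4+10m^2\psi')\ls L^3m^2$. So (\ref{mom}) yields
\begin{equation}\label{four}
\int(y^4\wedge1)\,d\Lambda\asymp\int_0^1t\kappa_4e^{-\psi}dt\ls L^7\eta^{0.9}.
\end{equation}

If $p_0>0$, then $a=0$ and $p_0=e^{-\lambda}$, where $\lambda$ is the total mass of $\Lambda$. In that case $1=\psi(1)^2\le\lambda\int(y^4\wedge1)d\Lambda$. As $\eta\ls\sqrt\delta$, (\ref{four}) gives $\lambda\ge\delta^{-0.4}$. Thus $p_0\le\delta$ in all cases, and a second application of (\ref{four}) proves the lemma. \qed

\pr of Theorem \ref{T3} uses Lemma \ref{L7} below. Since $d\le\pi$, we may take $n$ large. For $v>0$ and $v'\ge0$,
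\begin{equation}\label{ang}
\Big|\arctan\frac u{\sqrt v}-\arctan\frac{u'}{\sqrt{v'}}\Big|\ls\frac{|u-u'|}{\sqrt v}+\frac{|v-v'|}v\,.
\end{equation}
Indeed, the derivative in $\ln v$ is at most $1/4$ in modulus, and the case $|v-v'|\ge v/2$ is trivial. We also use the fact that a binomial $(n,p)$ r.v.\ and a Poisson $(np)$ r.v.\ can be made equal with probability at least $1-p$ \cite{BH}. Jumps of size zero are ignored.

Let $m$ be a median of $X$. Suppose first that $\p(X\ne m)\le\ve$. Take $u=nm$, and let $\Lambda$ be $n\L(X-m)$ with the mass at 0 removed. With probability at least $1-\ve$ we can identify the jumps with the non-zero values of $X_i-m$. If there are $k$ of them, then $U=S_n$ and $(1-k/n)V\le Q_n\le V$. The result follows from (\ref{ang}), as $\E k/n\le\ve$.

Now let $\p(X\ne m)>\ve$. We can rescale $X$ so that
$$\E\min\{(X-m)^2,r_0^2\}=\ve r_0^2=1/(400n),\qquad r_0=\tau/20.$$
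Note that
$$2Q_n\ge\sum_{i\le n/2}\min\{(X_{2i}-X_{2i-1})^2,r_0^2\}.$$
Since $m$ is a median, the mean of this sum is $\gs1$. Its variance is at most $r_0^2$ times its mean. By Chebyshev's inequality,
\begin{equation}\label{Q}
\p(Q_n<c)\ls\ve.
\end{equation}

Call an observation inner if $|X-m|\le r_0$, and outer otherwise. The probability $p$ of being outer is at most $\ve$. Let $X'$ have the law of an inner observation, so that ${\rm var}\,X'\le\ve^2/200$. Put
$$x_*=\E\big(X'\,\big|\,|X'-\E X'|\le\ve\big),\qquad Y=X'-x_*,\qquad\bar y=\E Y.$$
Then $|\bar y|\le\ve^{-1}{\rm var}\,X'/(1-1/200)\le\ve/199$. Hence $Y$ satisfies the conditions of Lemma \ref{L7} with $I=[\bar y-\ve;\bar y+\ve]$. Take $b=(b_1,b_2)$ and $G=(G_1,G_2)$ from that lemma.

Let $Z_j$ have the law of an outer observation minus $x_*$, let $Y_j'$ be copies of $Y$, and let $k$ be Poisson $(np)$. Take all these and $G$ independent, and define
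$$U=nx_*+b_1+G_1+\sum_{j\le k}(Z_j-Y_j'),\qquad V=G_2+\sum_{j\le k}(Z_j-Y_j')^2.$$
Then $W=U/\sqrt V$ has the required form, with total intensity at most $3n/2+np\le2n$.

Outside an event of probability $O(\ve)$ we can arrange that $k$ is the number of outer observations and that $k\le2\sqrt n$. Given such $k$, let the outer observations be $x_*+Z_j$. Couple the inner ones, $x_*+Y_i$ $(i\le n-k)$, with $(G,Y_1',\dots,Y_k')$ by Lemma \ref{L7}, independently of $\{Z_j\}$.

Write $O_1(\ve)$ for a r.v.\ whose absolute value has conditional mean $O(\ve)$ given $k$ and $\{Z_j\}$. Since $\sum Y_j'^2=O_1(\ve)$, the lemma gives
$$S_n-U=O_1(\ve),\qquad\sum(Y_i-\bar y)^2=\sum Y_i^2-n\bar y^2+O_1(\ve)=G_2+O_1(\ve).$$
Put $T=\sum_{j\le k}(Z_j-\bar y)^2$. Then $\sum(Z_j-Y_j')^2=T+(1+\sqrt T)O_1(\ve)$, and
$$0\le\sum(Y_i-\bar y)^2+T-Q_n\le\frac2n\Big(\sum(Y_i-\bar y)\Big)^2+\frac{2k}nT\le O_1(\ve)+4\ve T.$$
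Consequently $Q_n-V=(1+T)O_1(\ve)$. The last display and (\ref{Q}) also show that $Q_n\gs1+T$ outside an event of probability $O(\ve)$. It remains to apply (\ref{ang}) with $v=Q_n$, and (\ref{d}). \qed

\begin{lemma}\label{L7}
Let $n$ be large, $|Y|\le\tau$, $\sigma^2:=n\E Y^2\le1/100$ and $\mu=n\E Y$. Suppose that $\E Y1_I(Y)=0$ for an interval $I$ with $(-\ve/2;\ve/2)\subset I\subset[-2\ve;2\ve]$.

Then there exist a function $w$ with values in $[1/2;3/2]$ and a vector $b=(b_1,b_2)$ with $|b_2-\mu^2/n|\ls\ve$ that have the following property. Let $G$ be the sum of the vectors $(y,y^2)$ over a Poisson process with intensity $nw\,d\L(Y)$. Let $\Sigma_j$ be a sum of $j$ independent copies of $(Y,Y^2)$, independent of $G$. For each $k\le2\sqrt n$, the laws of
$$\Sigma_{n-k}\qquad\hbox{and}\qquad b+G-\Sigma_k$$
admit a coupling with mean distance $O(\ve)$.
\end{lemma}

\pr of Lemma \ref{L7}. The case $\sigma=0$ is trivial, so let $\sigma>0$. Put $M=n\L(Y)$, $\la f\ra=\int f\,dM$ and $\la f;B\ra=\int_Bf\,dM$. Only points with $|y|\le\tau$ matter below.

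\medskip{\it Step 1: the fraction of jumps to delete.} Let $A=\la|y|;I^c\ra$ and $p=\p(Y\notin I)$. Then
$$|\mu|\le A\le2\sigma^2/\ve,\qquad p\le2\ve A\le1/25.$$
If $\mu^2<\sigma/\ve$, put $\theta=0$. Otherwise $|\mu|\le2\sigma^2/\ve\le2\mu^4\ve$, whence $|\mu|\gs n^{1/6}$. In this case put
$$r=2\sigma^2/|\mu|,\quad B=[-r;r]\setminus I,\quad v^2=\la y^2;B\ra,\quad\theta=\mu^2/(nv^2).$$
As $\la|y|;|y|>r\ra\le\sigma^2/r=|\mu|/2$, we have $\la|y|;B\ra\ge|\mu|/2$. It follows that $v^2\ge\ve|\mu|/4$ and, by the Cauchy--Schwarz inequality, $\mu^2/4\le npv^2$. Also $r^2\le4\sigma^3\ve$. Therefore
\begin{equation}\label{th}
\theta\le4p\le0.16,\qquad r^2/v^2\ls1/|\mu|\ls n^{-1/6},\qquad\sqrt\theta\,vr=2\sigma^2\ve.
\end{equation}

{\it Step 2: the peaks of the characteristic function.} Put
$$\beta=\la y^3\ra/\sigma^2,\quad q(y)=y^2-\beta y,\quad\gamma^2=\la q^2\ra,\quad\sigma_*=\sigma+\tau,\quad\gamma_*=\gamma+\ve.$$
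Then $\la yq\ra=0$, $|\beta|\le\tau$, $|q|\le2\tau|y|$, $\gamma\le\tau\sigma$ and $\gamma_*\le\sigma_*\ls1$. For real $t,s$ define
$$\vp_0=ty+sq(y),\qquad H=H(t,s)=\la1-\cos\vp_0\ra,\qquad\rho=\sqrt{1+H}\,.$$
If $|t|\le1/\tau$ and $|s|\le1/(4\ve)$, then $|\vp_0|\le3/2$, and hence
\begin{equation}\label{cen}
\rho^2\asymp1+\sigma_*^2t^2+\gamma_*^2s^2.
\end{equation}
If $|t|\ge4\tau|s|$, then $|ty|/2\le|\vp_0|\le3|ty|/2$, and hence
\begin{equation}\label{low}
H\gs t^2\la y^2;|ty|\le1\ra.
\end{equation}

Let $t_0=\max\{1/\tau,\,A,\,\sqrt\theta/\ve\}$, so that $t_0\le1/\ve$. We claim that if $t_0>1/\tau$, then
\begin{equation}\label{gap}
H\gs n^{1/6}\quad\hbox{for}\quad\max\{1/(2\tau),4\tau|s|\}\le|t|\le t_0.
\end{equation}
Indeed, (\ref{low}) gives $H\gs\la|y|;y\notin I,|ty|\le1\ra$ in this range. If $t_0=A$, the last quantity is at least $A-|t|\sigma^2\ge A/2$. If $t_0=\sqrt\theta/\ve=|\mu|/v$, it is at least $|\mu|/2-|t|v^2\ge0.4|\mu|$. This proves (\ref{gap}).

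By (\ref{cen}) and (\ref{gap}), the integral of $e^{-H/16}$ over $\{|t|\le t_0,\ |s|\le1/(4\ve)\}$ is $\ls1/(\sigma_*\gamma_*)$. Now take any rectangle $\{t_1\le t\le t_1+t_0,\ |s|\le1/(8\ve)\}$, and let $z'$ minimise $H$ on it. For $z$ in the rectangle,
$$H(z-z')\le2H(z)+2H(z')\le4H(z).$$
So the integral of $e^{-H/4}$ over the rectangle is also $\ls1/(\sigma_*\gamma_*)$.

Let $D=\{1/(2\tau)\le|t|\le1/(4\ve),\ |s|\le1/(8\ve)\}$. Cover the part of $D$ where $|t|\ge t_0/2$ by such rectangles, and use (\ref{gap}) on the remaining part, if any. This gives
\begin{equation}\label{int}
\iint_De^{-H/4}\,\frac{dt\,ds}{t^2}\ls\frac1{t_0^2\sigma_*\gamma_*}\,.
\end{equation}

{\it Step 3: the choice of $w$ and $b$.} If $\theta=0$, put $w=1$ and $b=0$, and let the measures $\Pi,\nu$ below be zero. Then $|b_2-\mu^2/n|\le\sigma\ve$.

If $\theta>0$, let $\Pi$ be a Poisson random measure with intensity $\theta M|_B$. Put $\bar\Pi=\Pi-\theta M|_B$, $\xi=\int y\,d\bar\Pi$, and
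$$w=1-(\theta+\xi y/v^2)1_B,\qquad b=\int(y,y^2)\,d\Pi,\qquad d\nu=d\Pi-(1-w)\,dM.$$
For a bounded real $f$ we have $\int f\,d\nu=\int(f-y\la fy;B\ra/v^2)\,d\bar\Pi$. The integrand is the component of $f$ orthogonal to $y$ in $L^2(M|_B)$. Hence
$$\int y\,d\nu=0,\qquad\int y^2d\nu=\int q\,d\nu,\qquad\E\Big(\int f\,d\nu\Big)^2\le\theta\la f^2;B\ra.$$
Also $\E\xi^2=\theta v^2$, $\E b_2=\mu^2/n$ and ${\rm var}\,b_2=\theta\la y^4;B\ra\le\theta v^2r^2$.

Let $\tilde\vp_0\in(-\pi;\pi]$ be $\vp_0$ reduced modulo $2\pi$, and put
$$\Xi=\Xi(t,s)=\int\tilde\vp_0\,d\nu,\qquad J=\iint_D\Xi^2e^{-H/2}\,\frac{dt\,ds}{t^2}\,.$$
Then $\E\Xi^2\ls\theta H\le\ve^2t_0^2H$, so $\E J\ls\ve^2/(\sigma_*\gamma_*)$ by (\ref{int}).

By Markov's inequality there is a realisation of $\Pi$ for which each of $\xi^2$, $(b_2-\mu^2/n)^2$, $(\int y^2d\nu)^2$ and $J$ is at most five times its mean. Fix it. By (\ref{th}), $|b_2-\mu^2/n|\ls\ve$, $|\xi|r\ls\sigma^2\ve$, and
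\begin{equation}\label{fix}
|1-w|\le\sqrt\theta\le0.4,\qquad\Big|\int y^2d\nu\Big|\ls\min\{\ve,\sqrt\theta\gamma\},\qquad J\ls\frac{\ve^2}{\sigma_*\gamma_*}\,.
\end{equation}

{\it Step 4: the characteristic functions.} Apply the bi-Lipschitz map $(x_1,x_2)\mapsto(x_1,x_2-\beta x_1)$ to the two vectors in the lemma, and subtract $(\la y\ra,\la q\ra)$ from both. Let $\Delta$ be the difference of the resulting characteristic functions. It is an entire function. To control its derivatives we estimate it at the points $(t+\zeta_1,s+\zeta_2)$, where $t,s$ are real, $\zeta_1,\zeta_2$ are complex, and
$$|t|\le1/(4\ve),\quad|s|\le1/(8\ve),\quad|\zeta_1|\le1/\sigma_*,\quad|\zeta_2|\le1/\gamma_*.$$
The quantities $H,\rho,\Xi$ always refer to the real point $(t,s)$.

Put $\vp_1=\zeta_1y+\zeta_2q$, so that $|\vp_1|\le3$ and $\la|\vp_1|^2\ra\le2$. Write
$$\vp=\vp_0+\vp_1=t'y+s'y^2,\quad\tilde\vp=\tilde\vp_0+\vp_1,\quad g=e^{i\vp}-1,\quad g_j=e^{i\vp_j}-1.$$
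Then $s'=s+\zeta_2=O(1/\ve)$ and $\la|\tilde\vp|^2\ra\ls\rho^2$. As $\tilde\vp$ is bounded, $|g|\ls|\tilde\vp|$ and $|g-i\tilde\vp|\ls|\tilde\vp|^2$. On $I$ we have $|\vp_0|\le1$ and $\tilde\vp=\vp$. Since $\la y;I\ra=0$,
\begin{equation}\label{om}
\omega:=\ve\la g\ra=\ve\la g;I^c\ra+\ve\la g-i\vp;I\ra+i\ve s'\la y^2;I\ra.
\end{equation}

Note that $\ve^2\la\vp_0^2\ra\le1/800$ and $\la\vp_0^2;I\ra\le3H$. If $\vp_1=0$, the moduli of the three terms in (\ref{om}) are therefore at most $\sqrt{2pH}$, $\frac12\sqrt{3H/800}$ and 1. Restoring $\vp_1$ changes $\omega$ by at most $\la|g_1|^2\ra^{1/2}\ls1$. Thus
\begin{equation}\label{om2}
|\omega|\le\sqrt H/3+C.
\end{equation}

Since $H\le n/1600$, we have $|\E g(Y)|=\ve|\omega|\le1/2$. The same holds with $-\vp$ in place of $\vp$. So the principal logarithms $\ell_\pm=\ln\E e^{\pm i\vp(Y)}$ are defined, and
$$n\ell_+=\la g\ra-\omega^2/2+O(\ve\rho^3),\qquad k\ell_\pm=O(\rho),\qquad k(\ell_++\ell_-)=O(\ve\rho^2).$$
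For the last bound we used $\ell_++\ell_-=2\E(\cos\tilde\vp(Y)-1)+O(\rho^2/n)$.

The two characteristic functions are $e^{K_1}$ and $e^{K_2}$, where
$$K_1=(n-k)\ell_+-i\la\vp\ra,\qquad K_2=i\!\int\!\vp\,d\nu+\la w(g-i\vp)\ra+k\ell_-.$$
The identity $g-i\vp=(g_0-i\vp_0)+g_0g_1+(g_1-i\vp_1)$ gives
$${\rm Re}\la g-i\vp\ra=-H+O(\rho),\qquad{\rm Re}\la w(g-i\vp)\ra\le-H/2+O(\rho).$$
Furthermore, ${\rm Re}\,n\ell_+\le{\rm Re}\la g\ra+|\omega|^2/2$ and $\int\vp\,d\nu=s'\int y^2d\nu=O(1)$. By (\ref{om2}), both ${\rm Re}\,K_1$ and ${\rm Re}\,K_2$ are at most $-H/4+C$.

As $\Pi$ is integer-valued, $\int\vp\,d\Pi$ equals $\int\tilde\vp\,d\Pi$ modulo $2\pi$. Hence $K_2-K_1$ equals, modulo $2\pi i$, a number
\begin{equation}\label{R}
R=\omega^2/2+i\!\int\!\tilde\vp\,d\nu-\la(1-w)(g-i\tilde\vp)\ra+O(\ve\rho^3),
\end{equation}
and $|\Delta|\ls|R|e^{-H/4}$.

Consider first $(t,s)\in D$. By (\ref{low}), $\la y^2;I\ra\ls H/t^2\ls\ve H$. So (\ref{om}) gives $|\omega|\ls\sqrt p\,\rho+\ve\rho^2$. By (\ref{fix}), the second term in (\ref{R}) is $i\Xi+O(\sqrt\theta)$ and the third is $O(\sqrt\theta\rho^2)$. Since $p\le2\ve t_0$ and $\sqrt\theta\le\ve t_0$,
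\begin{equation}\label{hi}
|\Delta|\ls(|\Xi|+\ve t_0\rho^4)e^{-H/4}\qquad((t,s)\in D).
\end{equation}

Now let $|t|\le1/\tau$, so that $\tilde\vp=\vp$. Put
$$\delta=\ve(1/\sigma_*+|s'|),\qquad\lambda=|t'|+\tau|s'|,\qquad\kappa=t'\mu\ve.$$
Then $\ve\ls\delta\ls1$ and $|\vp|\le\lambda|y|$. By (\ref{cen}), $\lambda\ls\rho/\sigma_*+\tau|s'|$, whence $\ve\sigma\lambda^2\ls\rho^2\delta$. Next,
$$\omega=i\ve\la\vp\ra+O(\ve\rho^2)=i\kappa+O(\rho^2\delta).$$
With (\ref{om2}), this gives $|\kappa|\ls\rho^2$ and $\omega^2=-\kappa^2+O(\rho^4\delta)$. The second term in (\ref{R}) is $O(\ve|s'|)=O(\delta)$.

If $\theta=0$, the third term vanishes and $|\kappa|^2\le\ve\sigma\lambda^2\ls\rho^2\delta$. If $\theta>0$, then
$$-\la(1-w)(g-i\vp)\ra=\frac\theta2\la\vp^2;B\ra+\frac\xi{2v^2}\la y\vp^2;B\ra+O\big(\sqrt\theta\la|\vp|^3;B\ra\big).$$
The last two terms are $O(|\xi|r\lambda^2)$ and $O(\sqrt\theta\,vr\lambda^2\rho)$, so both are $O(\rho^3\delta)$. Using $\sqrt\theta\,v=|\mu|\ve$ and (\ref{th}), we get
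$$\theta\la\vp^2;B\ra=\kappa^2+O(|\kappa|\ve|s'|+\ve^2|s'|^2)=\kappa^2+O(\rho^2\delta).$$
So the terms containing $\kappa^2$ cancel in (\ref{R}), which is the purpose of the choice of $\theta$. In both cases
\begin{equation}\label{lo}
|\Delta|\ls\ve(1/\sigma_*+|s'|)\rho^4e^{-H/4}\qquad(|t|\le1/\tau).
\end{equation}

{\it Step 5: inversion.} By Kantorovich duality it suffices to show that the integrals of any 1-Lipschitz function $h$ against the two laws differ by $O(\ve)$.

Fix a smooth even function $\chi$ equal to 1 on $[-1/2;1/2]$ and to 0 outside $[-1;1]$. Multiplication of $\Delta$ by $\chi(4\ve t)\chi(8\ve s)$ corresponds to convolution with a Schwartz kernel of integral 1 and scale $\ve$. It changes the difference of the integrals by $O(\ve)$. The smoothed difference of the laws has density $f_1+f_2$, with Fourier transforms
$$\hat f_1=\Delta\,\chi(\tau t)\chi(8\ve s),\qquad\hat f_2=\Delta\,\big(\chi(4\ve t)-\chi(\tau t)\big)\chi(8\ve s).$$

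We differentiate with respect to the variables $\sigma_*t$ and $\gamma_*s$, up to order four. The cut-off factors have bounded derivatives. By Cauchy's formula, the derivatives of $\Delta$ at a real point are bounded, up to a constant, by the maximum of $|\Delta|$ over the complex neighbourhood used in Step 4.

By (\ref{lo}) and (\ref{cen}), $\hat f_1$ and its derivatives are $\ls(\ve/\gamma_*)\exp(-c\sigma_*^2t^2-c\gamma_*^2s^2)$. Integration by parts gives
$$|f_1(x)|\ls\frac\ve{\gamma_*}\cdot\frac1{\sigma_*\gamma_*}\Big(1+\frac{|x_1|}{\sigma_*}+\frac{|x_2|}{\gamma_*}\Big)^{-4},$$
so $\int|x_2f_1|\ls\ve$. The marginal $f_0(x_1)=\int f_1\,dx_2$ has transform $\hat f_1(t,0)$. Here (\ref{lo}) applies with $s'=0$, and the same argument gives $\int|x_1f_0|\ls\ve$. As $\int f_0=0$, writing $h(x)=[h(x)-h(x_1,0)]+h(x_1,0)$ yields
$$\Big|\int hf_1\Big|\le\int|x_2f_1|+\int|x_1f_0|\ls\ve.$$

The function $\hat f_2$ is supported in $D$. So $f_2=\partial F/\partial x_1$ for a Schwartz function $F$ with $\hat F=i\hat f_2/t$, and $|\int hf_2|\le\int|F|$. Apply the Cauchy--Schwarz inequality with the weight $(1+x_1^2/\sigma_*^2)(1+x_2^2/\gamma_*^2)$, and then Plancherel's identity. Since $\sigma_*|t|\ge1/2$ on $D$, (\ref{hi}) gives
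$$\Big(\int|F|\Big)^2\ls\sigma_*\gamma_*\iint_D(\Xi^2+\ve^2t_0^2\rho^8)e^{-H/2}\,\frac{dt\,ds}{t^2}\ls\ve^2,$$
by (\ref{fix}) and (\ref{int}). \qed

\pr of Corollary \ref{C4}. Theorem \ref{T3} places every limit in the closure of $\LS$.

Conversely, given $W$, take as the $n$-th row the increments of its L\'evy process over $n$ equal parts of $[0;1]$. Then $S_n=U$ and $Q_n\to V$ in probability. On $\{V=0\}$ the path is almost surely linear, so that $t_n=W$ there. Hence $t_n\to W$ in probability. A diagonal argument extends this to the closure. \qed

\pr of Proposition \ref{P5}. The upper bound is the usual count of monotone staircases. On the arctangent scale every distribution function is within $O(1/m)$ in $L^1$ of one of at most $4^m$ staircases on an $m\times m$ grid.

To obtain a list from $\LS$, start with a list of accuracy $\delta/3$. Replace each entry by a law from $\LS$ within $2\delta/3$ of it, and discard the entry if there is no such law. The new list has accuracy $\delta$ as soon as $\delta/3$ exceeds the bound in Theorem \ref{T3}.

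For the lower bound put $\lambda=1/100$, and let $B$ be a law on $[1;2]$. Let $X=1/n+Z$ with probability $\lambda/n$, where $\L(Z)=B$, and $X=1/n$ otherwise. Suppose the sample contains $k$ values $z_1,\dots,z_k$ of $Z$. Then $S_n\ge1$, and both $S_n$ and $\sqrt{Q_n}$ are 1-Lipschitz in each $z_j$. Hence $\arctan t_n$ is $\sqrt2$-Lipschitz in each $z_j$.

If $k=1$, then $t_n=(1+1/z_1)/\sqrt{1-1/n}$, and the derivative of $\arctan t_n$ in $z_1$ is at most $-1/22$. We have $\p(k=1)\ge\lambda(1-\lambda)$ and $\E k1_{\{k\ge2\}}\le\lambda^2$. Thus the statistics $t_n,t_n'$ that correspond to laws $B,B'$ satisfy
$$d(t_n;t_n')\ge\big(\lambda(1-\lambda)/22-\sqrt2\lambda^2\big)\|B-B'\|\ge c\,\|B-B'\|,$$
where $\|B-B'\|$ is the $L^1$ distance between the distribution functions.

Divide $[1;2]$ into $m$ equal cells, and place mass $1/m$ at either the left end or the midpoint of each cell. By the Gilbert--Varshamov bound, there are at least $e^{m/8}$ such laws that differ pairwise in at least $m/4$ cells. Their mutual distances are at least $1/(8m)$. Taking $m$ to be a small multiple of $1/\delta$, we obtain $e^{c/\delta}$ laws of $t_n$ more than $2\delta$ apart.

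Finally, as in \cite{BS}, the mean of each of these populations can be cancelled by a distant atom of arbitrarily small mass. This changes $\L(t_n)$ arbitrarily little, and rescaling then gives unit variance. \qed

{\bf Conclusion}. For i.i.d.\ samples, the laws from $\LS$ approximate Student's statistic uniformly over all populations in the distance $d$, and the best possible order is $n^{-1/2}$. In the uniform distance the worst-case error does not tend to zero.

We have not evaluated the constants in (\ref{main}), so the part of Novak's question that concerns explicit constants remains open. We have not proved the upper bound for the L\'evy distance, nor Theorem \ref{T1} for the weak closure of $\LS$. The law in Theorem \ref{T3} depends on the population, so the theorem describes the accuracy available to a generalised test but does not supply a rule for selecting the law from data.

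\end{document}
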